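# Pareto Minimizers without Multipliers: Lipschitz Submersions and Hopfian Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplier rule of Bao and Mordukhovich for constrained Pareto minimizers in Asplund spaces states that sequential normal compactness (SNC) of the ordering cone can be traded for separate compactness assumptions on the cost and on the constraint set. We show that in general it cannot. For every ordering cone that is neither SNC nor a ray, we construct a bi-Lipschitz homeomorphism having a Pareto minimizer over a half-space with no multiplier.

We then find the exact range of the rule for SNC constraint sets and costs $f\colon X\to Z$ that are linear surjections up to a bi-Lipschitz change of variables, where $X$ is separable and reflexive and $Z$ is a quotient of $X$. The rule holds for all such problems if and only if the cone is SNC, or the cone is a ray and every bounded linear surjection $X\to Z$ is injective. Thus, for rays and $X=Z$, it fails in $\ell^2$ but holds in the Gowers–Maurey space. For set-valued costs this exceptional case disappears.

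*2020 Mathematics Subject Classification.* 90C29, 90C46, 49J53, 46B80.

*Key words.* Set-valued optimization, multiplier rules, coderivatives, sequential normal compactness, bi-Lipschitz homeomorphisms, Hopfian Banach spaces.

## 1. Introduction

This paper concerns the limits of the dual-space multiplier rule for the problem

$$\text{(CP)}\qquad \text{minimize}\quad F(x)\quad\text{subject to}\quad x\in\Omega .$$

Here $F\colon X\rightrightarrows Z$ acts between real Asplund spaces and $\Omega\subset X$ is closed. The space $Z$ carries an *ordering cone* $\Theta$, that is, a closed convex cone with $\Theta\setminus(-\Theta)\ne\emptyset$. A pair $(\bar x,\bar z)$ with $\bar x\in\Omega$ and $\bar z\in F(\bar x)$ is a *local minimizer* if

$$F(\Omega\cap V)\cap(\bar z-\Theta)=\{\bar z\}$$

for some neighborhood $V$ of $\bar x$. Put $\mathcal E_F(x):=F(x)+\Theta$, and let $\Theta^+$ be the cone of functionals nonnegative on $\Theta$. A *multiplier* is an element $z^*\in\Theta^+\setminus\{0\}$ such that

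$$0\in D_N^*\mathcal E_F(\bar x,\bar z)(z^*)+N(\bar x;\Omega). \tag{1}$$

The coderivative and the normal cone are recalled in Section 2.

Fuzzy forms of (1) need no compactness; see [2, 4, 14, 15]. To pass to the limit, one has to keep the approximate multipliers from tending weak* to zero. This is ensured when $\Theta$ is sequentially normally compact (SNC), in particular when it has interior points. The positive cones of $\ell^p$ and $L^p[0,1]$, $1<p<\infty$, are not SNC.

For such cones Bao and Mordukhovich [2, Theorem 6.1], continuing [1], assume instead that $(\mathcal E_{F_\Omega})^{-1}$ is partially SNC (PSNC), where $F_\Omega$ is the restriction of $F$ to $\Omega$. Their theorem also states that this joint property follows from two properties that can be checked separately: $(\mathcal E_F)^{-1}$ is PSNC, and $\Omega$ is SNC. This would give multipliers, for any ordering cone, whenever a Lipschitz and metrically regular cost is minimized over an SNC set.

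We show that this last clause is incorrect, and we determine how much of its conclusion remains. The theorem under the joint assumption is not affected. Our main test class consists of *Lipschitz submersions* $f=A\circ\Phi$, where $A\colon X\to Z$ is a bounded linear surjection and $\Phi$ is a bi-Lipschitz change of variables in $X$.

- If $\Theta$ is not SNC, and either $\Theta$ is not a ray or $\ker A\neq\{0\}$, then (1) can fail under a single linear inequality constraint. The minimizer can have any prescribed growth of order $o(\|x-\bar x\|)$, while linear growth restores the rule (Theorem 4.1 and Remark 4.2).
- Let $X$ and $Z$ be separable and reflexive, with $Z$ a quotient of $X$. The rule holds for all Lipschitz submersions and SNC sets exactly when $\Theta$ is SNC, or $\Theta$ is a ray and every bounded linear surjection $X\to Z$ is injective (Theorem 5.3).

Rays are a natural case. For $\Theta=\mathbb R_+\times\{0\}\subset\mathbb R\times Y$, problem (CP) is a scalar problem with an operator equality constraint, and (1) is the Fritz John rule. When $X=Z$, the condition on surjections says that $Z$ is *Hopfian*, that is, not isomorphic to any of its proper quotients.

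Section 2 collects the tools and shows what the separate assumptions do imply. Section 3 builds the changes of variables, and Section 4 turns them into counterexamples. Section 5 treats rays and proves the classification. Section 6 shows that for set-valued costs only the SNC cones remain.

## 2. Tools of variational analysis

Our notation follows [12]. All spaces are real Asplund spaces, so bounded sequences in their duals have weak* convergent subsequences. Closed unit balls are denoted by $\mathbb B$ and $\mathbb B^*$. We write $\operatorname{epi}F:=\operatorname{gph}\mathcal E_F$.

**Definition 2.1 (Normals and coderivatives).** The *regular normal cone* $\widehat N(x;\Omega)$ consists of all $x^*$ with $\langle x^*,u-x\rangle\le o(\|u-x\|)$ for $u\in\Omega$. The *limiting normal cone* $N(\bar x;\Omega)$ consists of the weak* limits of sequences $x_k^*\in\widehat N(x_k;\Omega)$ with $x_k\to\bar x$ in $\Omega$.

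We write $x^*\in D_N^*\mathcal E_F(\bar x,\bar z)(z^*)$ if $(x^*,z^*)$ is the weak* limit of a sequence $(x_k^*,z_k^*)$ satisfying

$$(x_k^*,-z_k^*)\in\widehat N\big((x_k,z_k);\operatorname{epi}F\big),\qquad \operatorname{epi}F\ni(x_k,z_k)\to(\bar x,\bar z). \tag{2}$$

The *mixed coderivative* $D_M^*$ requires in addition that $\|z_k^*-z^*\|\to0$.

Since $\operatorname{epi}F+(\{0\}\times\Theta)=\operatorname{epi}F$, condition (2) implies $z_k^*\in\Theta^+$.

**Definition 2.2 (Normal compactness).** The set $\Omega$ is *SNC* at $\bar x$ if every weak* null sequence $x_k^*\in\widehat N(x_k;\Omega)$ with $x_k\to\bar x$ is norm null. The mapping $(\mathcal E_F)^{-1}$ is *PSNC* at $(\bar z,\bar x)$ if (2), $\|x_k^*\|\to0$ and $z_k^*\xrightarrow{w^*}0$ together imply $\|z_k^*\|\to0$.

A closed convex cone $K$ is called SNC if it is SNC at the origin. Equivalently, weak* null sequences in $K^+$ are norm null.

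We use four standard facts. The symbol $\widehat\partial$ denotes the Fréchet subdifferential.

**(T1)** *Approximate extremal principle* [12, Theorem 2.20]. Let two sets be locally closed around a common point, and suppose that arbitrarily small translations of one of them make them disjoint in a fixed neighborhood of that point. Then they have regular normals, at points arbitrarily close to it, with norms arbitrarily close to one and with arbitrarily small sum.

**(T2)** *Fuzzy sum rule* [12, Theorem 2.33]. Let $\varphi_1$ be Lipschitz and $\varphi_2$ lower semicontinuous near $x$. If $x^*\in\widehat\partial(\varphi_1+\varphi_2)(x)$ and $\eta>0$, then $x^*\in\widehat\partial\varphi_1(x_1)+\widehat\partial\varphi_2(x_2)+\eta\mathbb B^*$ for some $x_1,x_2\in x+\eta\mathbb B$.

**(T3)** A vector $w$ is a *Clarke tangent* to a closed set $\Xi$ at $\xi$ if, whenever $\xi_k\to\xi$ in $\Xi$ and $t_k\downarrow0$, there are $w_k\to w$ with $\xi_k+t_kw_k\in\Xi$. *Clarke normals* are the functionals nonpositive on all Clarke tangents. Every limiting normal is a Clarke normal [12, Theorem 3.57].

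**(T4)** A mapping with locally closed graph that is Lipschitz-like (has the Aubin property) is PSNC, and its mixed coderivative at $0$ equals $\{0\}$ [12, Theorem 4.10].

**Definition 2.3 (Separate assumptions).** Problem (CP) satisfies the *separate assumptions* at $(\bar x,\bar z)$ if $\operatorname{epi}F$ is locally closed there, $(\mathcal E_F)^{-1}$ is PSNC at $(\bar z,\bar x)$, $\Omega$ is SNC at $\bar x$, and

$$D_M^*\mathcal E_F(\bar x,\bar z)(0)\cap\big(-N(\bar x;\Omega)\big)=\{0\}. \tag{3}$$

These are the hypotheses of the clause of [2, Theorem 6.1] discussed above.

**Definition 2.4 (Lipschitz submersions).** A mapping $f\colon X\to Z$ is a *Lipschitz submersion* at $\bar x$ if $f=A\circ\Phi$ near $\bar x$, where $A\colon X\to Z$ is a bounded linear surjection and $\Phi$ is a bi-Lipschitz homeomorphism of an open neighborhood of $\bar x$ onto an open subset of $X$.

Such an $f$ is Lipschitz near $\bar x$. By the open mapping theorem there is also $\kappa$ such that, for $x$ near $\bar x$ and small $w$, the equation $f(x')=f(x)+w$ has a solution with $\|x'-x\|\le\kappa\|w\|$. Hence both $\mathcal E_f$ and its inverse are Lipschitz-like. By (T4), *a Lipschitz submersion and an SNC set satisfy the separate assumptions for every ordering cone.*

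The next statement is a routine consequence of the extremal principle; compare [12, Section 5.3]. Its proof locates the difficulty.

**Proposition 2.5 (Consequences of the separate assumptions).** *Let the separate assumptions hold at a local minimizer $(\bar x,\bar z)$. Then there is $(x^*,z^*)\ne(0,0)$ with $z^*\in\Theta^+$ and*

$$x^*\in D_N^*\mathcal E_F(\bar x,\bar z)(z^*)\cap\big(-N(\bar x;\Omega)\big). \tag{4}$$

*A multiplier exists if $\Theta$ is SNC, or if (3) holds with $D_N^*$ in place of $D_M^*$.*

*Proof.* Take $e\in\Theta\setminus(-\Theta)$. By minimality, $\operatorname{epi}F$ does not meet $(\Omega\cap V)\times\{\bar z-te\}$ for $t>0$. Apply (T1) to $\operatorname{epi}F$ and $\Omega\times\{\bar z\}$. We get sequences as in (2), and $u_k^*\in\widehat N(u_k;\Omega)$ with $u_k\to\bar x$, such that

$$\|(x_k^*,z_k^*)\|\to1,\qquad \|x_k^*+u_k^*\|\to0 .$$

The weak* limit $(x^*,z^*)$ of a subsequence satisfies (4). If it were zero, the SNC property would give $\|x_k^*\|\to0$, and the PSNC property would then give $\|z_k^*\|\to0$. This is impossible.

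Suppose that $z^*=0$, so that $x^*\neq0$. This contradicts (3) with $D_N^*$. If $\Theta$ is SNC, then $\|z_k^*\|\to0$, and (3) itself is contradicted. ■

## 3. Slowly varying changes of variables

We first join a weak* null sequence of positive functionals by a path.

**Lemma 3.1 (Escaping paths).** *Let $K\subset X$ be a closed convex cone that is not SNC, and let $H\subset X$ be a closed subspace of finite codimension. Then there are Lipschitz paths $y^*\colon[0,\infty)\to K^+\cap\mathbb B^*$ and $y\colon[0,\infty)\to H\cap12\mathbb B$ such that*

$$\langle y^*(s),y(s)\rangle=1\ \text{ for all } s,\qquad y^*(s)\xrightarrow{w^*}0\ \text{ as }s\to\infty .$$

*The path $y^*$ is affine between consecutive integers.*

*Proof.* Take a weak* null sequence of unit vectors $u_n^*\in K^+$. For every closed subspace $E$ of finite codimension,

$$\liminf_n\|u_n^*|_E\|\ge1/2 .$$

Indeed, suppose that $\|u_n^*-e_n^*\|\le d$ along a subsequence, with $e_n^*\in E^\perp$. As $E^\perp$ is finite-dimensional, we may assume $e_n^*\to e^*$ in norm. Weak* lower semicontinuity gives $\|e^*\|\le d$, and so $1\le2d$.

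Use this first for $E=H$ and then for $E=H\cap\ker y_k^*$. Inductively we obtain a subsequence $(y_k^*)_{k\ge0}$ of $(u_n^*)$ and vectors $y_k\in H\cap3\mathbb B$ with

$$\langle y_k^*,y_k\rangle=1,\qquad\langle y_k^*,y_{k+1}\rangle=0,\qquad|\langle y_{k+1}^*,y_k\rangle|\le1 .$$

Interpolate both sequences linearly. At $s=k+\tau$, $0\le\tau\le1$, their pairing is at least $(1-\tau)^2+\tau^2-\tau(1-\tau)\ge1/4$. Dividing the second path by this pairing gives $y$. ■

Next we run through a path of operators very slowly as the argument approaches the origin. The device goes back to logarithmic spirals [10]. Ives and Preiss [9] used rotations at successive scales to build Lipschitz isomorphisms of $\ell^2$ with nonsurjective Gâteaux derivatives. We add a radial term that produces Pareto minimality.

**Lemma 3.2 (Homeomorphisms generated by paths).** *Let $K\subset X$ be a closed convex cone, and let $a^*\in X^*$ have norm one. Let $U(s)$, $s\ge0$, be a Lipschitz path of invertible operators on $X$ with*

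$$\|U(s)\|\le M,\qquad\|U(s)^{-1}\|\le M,\qquad U(s)^*a^*\in K^+ .$$

*Let $M_1>M$, and let $\gamma\colon(0,\infty)\to[0,\infty)$ satisfy $\gamma(r)=o(r)$ as $r\downarrow0$. Then there is a bijection $h\colon X\to X$ with $h(0)=0$ such that:*

(i) *$h$ and $h^{-1}$ are $M_1$-Lipschitz;*

(ii) *if $w\ne0$ and $\langle a^*,h(w)\rangle\ge0$, then $w\notin-K$, and $\operatorname{dist}(w;-K)\ge\gamma(\|h(w)\|)$ provided that $\|w\|$ is small;*

(iii) *if $U(s)v\to u$ in norm as $s\to\infty$, then $\big(h(w+tv)-h(w)\big)/t\to u$ as $w\to0$ and $t\downarrow0$.*

*Proof.* Pick $a$ with $\langle a^*,a\rangle=1$. Let $\Lambda$ be a Lipschitz constant of the path, and put $C:=\Lambda+2\|a\|$. Choose $\delta>0$ with

$$M+C\delta\le M_1,\qquad M^{-1}-C\delta\ge M_1^{-1}. \tag{5}$$

Let $\omega$ be the least concave majorant on $(0,\infty)$ of the function

$$\min\Big\{\delta,\ \max\Big\{\frac{M_1^3\gamma(r)}r,\ \frac1{\log(2+1/r)}\Big\}\Big\}.$$

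Then $0<\omega\le\delta$, the function $\omega$ is nondecreasing, and $\omega(r)/r$ is nonincreasing. For each $\eta>0$ the displayed function has a majorant of the form $\eta+cr$, so $\omega(0+)=0$. Put

$$\sigma(r):=\int_{\min\{r,1\}}^1\frac{\omega(\rho)}\rho\,d\rho .$$

The logarithmic term ensures that $\sigma(r)\to\infty$ as $r\downarrow0$. Define $h(0):=0$ and

$$h(w):=U(\sigma(r))w-r\omega(r)a,\qquad r=\|w\|>0 .$$

For $0<r'\le r$ we have

$$r'|\sigma(r')-\sigma(r)|\le\omega(r)\,r'\log(r/r')\le\omega(r)(r-r'),$$

$$0\le r\omega(r)-r'\omega(r')\le\omega(r)\big(r-r'^2/r\big)\le2\omega(r)(r-r').$$

Consequently, for all $w,w'$ with $r:=\max\{\|w\|,\|w'\|\}>0$,

$$\big\|h(w)-h(w')-U(\sigma(r))(w-w')\big\|\le C\omega(r)\|w-w'\|. \tag{6}$$

This gives (iii). Together with (5) it also gives (i), once we know that $h$ is onto.

Fix $x\ne0$ and put $w(r):=U(\sigma(r))^{-1}(x+r\omega(r)a)$. This curve is continuous. It satisfies $\|w(r)\|>r$ for small $r$. It satisfies $\|w(r)\|<r$ for large $r$, because $M\delta\|a\|<1$ by (5). Hence $\|w(r)\|=r$ for some $r$, and then $h(w(r))=x$.

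Finally, take $w$ as in (ii), and put $r=\|w\|$ and $\rho=\|h(w)\|\le M_1r$. The functional $U(\sigma(r))^*a^*$ belongs to $K^+$, has norm at most $M$, and is at least $r\omega(r)$ at $w$. Therefore

$$\operatorname{dist}(w;-K)\ge\frac{r\omega(r)}M\ge\frac{\rho\,\omega(\rho)}{M_1^3}>0 .$$

The last fraction is at least $\gamma(\rho)$ when $\rho$ is small. ■

## 4. Minimizers without multipliers

**Theorem 4.1 (Failure of the rule for Lipschitz submersions).** *Let $A\colon X\to Z$ be a bounded linear surjection, and let the ordering cone $\Theta$ not be SNC. Assume that $\Theta$ is not a ray, or that $\ker A\ne\{0\}$, or that $X$ is a Hilbert space. Let $\gamma\ge0$ satisfy $\gamma(r)=o(r)$ as $r\downarrow0$.*

*Then there are a half-space $\Omega=\{x\mid\langle a^*,x\rangle\ge0\}$ and a bi-Lipschitz homeomorphism $\Phi$ of $X$ onto itself, with $\Phi(0)=0$, such that $f:=A\circ\Phi$ has the following properties.*

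(i) *We have $f(x)\notin-\Theta$ for all $x\in\Omega\setminus\{0\}$, so $(0,0)$ is a global minimizer. Moreover, $\operatorname{dist}(f(x);-\Theta)\ge\gamma(\|x\|)$ for all such $x$ near $0$.*

(ii) *The separate assumptions hold at $(0,0)$, but there is no multiplier. This remains so if Clarke normals replace limiting normals in (1).*

*If $X$ is a Hilbert space, then $\Phi$ and $\Phi^{-1}$ can be taken $(1+\varepsilon)$-Lipschitz for any $\varepsilon>0$.*

*Proof.* Put $K:=A^{-1}(\Theta)$. The operator $A^*$ is weak* continuous and bounded below, and it maps $\Theta^+$ into $K^+$. Hence $K$ is not SNC. We construct $a^*$ and $U(s)$ as in Lemma 3.2, together with a linear subspace $L\subset X$, such that

$$L^\perp\cap K^+=\{0\},\qquad \lim_{s\to\infty}U(s)v\ \text{ exists and lies in }\ker a^*\ \text{ for all }v\in L. \tag{7}$$

When $X$ is a Hilbert space, the operators $U(s)$ will be orthogonal.

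**Step 1.** *The path when $K$ is not a ray.* This covers the first two alternatives in the theorem. The cone $K$ contains two linearly independent vectors. Choose a unit functional $a^*$ taking opposite signs on them, and choose $a$ with $\langle a^*,a\rangle=1$. For $L:=\ker a^*$ we get $L^\perp\cap K^+=\mathbb Ra^*\cap K^+=\{0\}$.

Apply Lemma 3.1 with $H=L$, and put

$$d(s):=a-\big(1+\langle y^*(s),a\rangle\big)y(s),\qquad U(s)x:=x-\langle a^*-y^*(s),x\rangle\,d(s).$$

This is a bounded Lipschitz path. Since $\langle a^*,d(s)\rangle=1$ and $\langle y^*(s),d(s)\rangle=-1$, we have

$$U(s)^2=I,\qquad U(s)^*a^*=y^*(s)\in K^+ .$$

For $v\in L$ we have $U(s)v=v+\langle y^*(s),v\rangle d(s)\to v$. This proves (7).

If $X$ is a Hilbert space, identify $X^*$ with $X$. Normalize $y^*(s)$, whose norm is at least $1/12$, and shift the parameter so that $\langle a^*,y^*(s)\rangle\le1/2$. Use

$$d(s):=\frac{2(a^*-y^*(s))}{\|a^*-y^*(s)\|^2}$$

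in the formula for $U(s)$. The two pairings are unchanged, and $U(s)$ is now an orthogonal reflection.

**Step 2.** *The path when $K$ is a ray.* Now $X$ is a Hilbert space, and it is infinite-dimensional because $K$ is not SNC. Take an orthonormal sequence $e_1,e_2,\dots$ orthogonal to $K$. Let $R_k(\tau)$ rotate $e_k$ toward $e_{k+1}$ by the angle $\pi\tau/2$ and fix the orthogonal complement of these two vectors. Put $a^*:=e_1$, $L:=X$, and

$$U(s)^*:=R_k(\tau)R_{k-1}(1)\cdots R_1(1),\qquad s=k-1+\tau,\quad 0\le\tau\le1 .$$

This path is Lipschitz, and $U(s)^*e_1\in\operatorname{span}\{e_k,e_{k+1}\}\subset K^+$. We have $U(s)e_j=-e_{j+1}$ for $j<k$, and $U(s)$ fixes the vectors orthogonal to all $e_j$. Hence $U(s)$ converges pointwise to an operator whose range is orthogonal to $e_1$. Again (7) holds.

**Step 3.** *The minimizer.* By the open mapping theorem there is $\kappa>0$ with

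$$\operatorname{dist}(w;-K)\le\kappa\operatorname{dist}(Aw;-\Theta)\quad\text{for all }w\in X.$$

Apply Lemma 3.2 to the function $\kappa\gamma$, with $M_1=1+\varepsilon$ in the Hilbert case, and put $\Phi:=h^{-1}$. Part (ii) of that lemma gives (i). The separate assumptions hold because $f$ is a Lipschitz submersion and a half-space is SNC.

**Step 4.** *Absence of multipliers.* Let $v\in L$ and $u:=\lim U(s)v$. We claim that $(u,Av)$ is a Clarke tangent to $\operatorname{epi}f$ at the origin. Given $(x_k,z_k)\to(0,0)$ in $\operatorname{epi}f$ and $t_k\downarrow0$, put

$$u_k:=\frac{h(\Phi(x_k)+t_kv)-x_k}{t_k}.$$

Then $u_k\to u$ by Lemma 3.2(iii), and $f(x_k+t_ku_k)=f(x_k)+t_kAv$. Thus $(x_k,z_k)+t_k(u_k,Av)\in\operatorname{epi}f$, as claimed.

Let $(x^*,-z^*)$ be a Clarke normal to $\operatorname{epi}f$ at the origin, with $z^*\in\Theta^+$ and $x^*\in-N(0;\Omega)=\mathbb R_+a^*$. Then

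$$\langle z^*,Av\rangle\ge\langle x^*,u\rangle=0\quad\text{for all }v\in L .$$

Hence $A^*z^*\in L^\perp\cap K^+=\{0\}$, and so $z^*=0$. By (T3) this proves (ii). ■

For instance, order $\ell^2$ by its positive cone. Then (1) fails for a $(1+\varepsilon)$-bi-Lipschitz homeomorphism of $\ell^2$ under the single constraint $x_1\ge x_2$.

**Remark 4.2 (The growth rate is sharp).** Let $f$ be a Lipschitz submersion at $\bar x$ with Lipschitz constant $\ell$, and let $\Omega$ be SNC there. Suppose that for some $c>0$,

$$\operatorname{dist}(f(x)-f(\bar x);-\Theta)\ge c\|x-\bar x\|\quad\text{for all }x\in\Omega\text{ near }\bar x .$$

Then a multiplier exists, by the usual dilation of the cone [8].

Indeed, take $e\in\Theta$ with $d:=\operatorname{dist}(e;-\Theta)>0$. For $0<\delta<d$ put $\Theta_\delta:=\operatorname{cl}\big(\Theta+\mathbb R_+(e+\delta\mathbb B)\big)$. This cone has interior points, so it is SNC. A vector $z\in-\Theta-t(e+\delta\mathbb B)$ with $t\ge0$ satisfies $\operatorname{dist}(z;-\Theta)\le t\delta$ and $\|z\|\ge t(d-\delta)$. Thus

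$$\operatorname{dist}(z;-\Theta)\le\frac{\delta}{d-\delta}\|z\|\quad\text{on }-\Theta_\delta .$$

For small $\delta$ we have $-e\notin\Theta_\delta$ and $\ell\delta/(d-\delta)<c$. Then $\bar x$ is a local minimizer for $\Theta_\delta$, and Proposition 2.5 gives a multiplier for that cone.

A regular normal to the $\Theta_\delta$-epigraph at $(x,z)$ is also one at $(x,f(x))$, because translation by $(0,z-f(x))$ maps this epigraph into itself. It is therefore a regular normal to the smaller $\Theta$-epigraph at $(x,f(x))$. So the same functional is a multiplier for $\Theta$.

**Remark 4.3 (Comparisons with known results).**

(1) Exact optimality conditions are known to fail when no compactness is assumed; see [14] and, for the extremal principle, [12, Example 2.23]. In Theorem 4.1 the cost and the constraint each have the required compactness, and the cost may even be Lipschitz invertible.

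(2) The mixed condition (3) is the qualification used in the subdifferential sum rules of [13]. Theorem 4.1 shows that it cannot replace its normal counterpart in Proposition 2.5.

(3) The fuzzy rule [2, Theorem 6.2] applies to all the examples above. Hence that rule cannot be made exact by adding metric regularity of the cost and polyhedrality of the constraint.

## 5. Ray orders and Hopfian spaces

In this section $X$ and $Z$ are separable and reflexive. We need two results from nonlinear functional analysis.

**(T5)** A Lipschitz mapping from an open subset of $Z$ into $X$ is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure [3, Chapter 6].

Fix $e\in Z$ and apply Fubini's theorem to the translates of one such measure along $\mathbb Re$. It follows that, for a dense set of points $v$, the line $v+\mathbb Re$ meets the exceptional set in a set of length zero.

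**(T6)** If a reflexive subspace of a Banach space is the range of a Lipschitz retraction, then it is the range of a bounded linear projection [11]; see also [3, Chapter 7].

In Lemma 5.1 and Theorem 5.2, let $\Theta=\mathbb R_+e$ with $e\neq0$. Let $f$ map a neighborhood of $\bar x$ homeomorphically onto a neighborhood of $\bar z=f(\bar x)$, and assume that $f$ and its local inverse $h$ are $\ell$-Lipschitz. We then call $f$ *Lipschitz invertible* at $\bar x$.

**Lemma 5.1 (Coderivatives from derivatives of the inverse).** *Let $h$ have Gâteaux derivatives $S_k$ at points $w_k\to\bar z$. Suppose that $x_k^*\xrightarrow{w^*}x^*$, $S_k^*x_k^*\xrightarrow{w^*}z^*$, and $\langle z^*,e\rangle\ge0$. Then $x^*\in D_N^*\mathcal E_f(\bar x,\bar z)(z^*)$.*

*Proof.* Let $E_k$ be increasing finite-dimensional subspaces of $Z$ with dense union. The restriction of $h$ to $w_k+E_k$ is Fréchet differentiable at $w_k$. So $w_k$ is a local minimizer on this affine subspace of

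$$z\mapsto-\langle x_k^*,h(z)\rangle+\langle S_k^*x_k^*,z\rangle+k^{-1}\|z-w_k\| .$$

Apply (T2), taking the first term as $\varphi_1$ and including the constraint in $\varphi_2$. We find $z_k\to\bar z$ and $z_k^*$ with

$$-z_k^*\in\widehat\partial\big(-\langle x_k^*,h\rangle\big)(z_k),\qquad\big\|(z_k^*-S_k^*x_k^*)|_{E_k}\big\|\le2/k .$$

Since $\|z_k^*\|\le\ell\|x_k^*\|$, it follows that $z_k^*\xrightarrow{w^*}z^*$. Substituting $z=f(x)$ in the subgradient inequality gives $x_k^*\in\widehat\partial\langle z_k^*,f\rangle(h(z_k))$.

Choose $e^*$ with $\langle e^*,e\rangle=1$, and put

$$\eta_k:=\max\{0,-\langle z_k^*,e\rangle\},\qquad\tilde z_k^*:=z_k^*+\eta_ke^*\in\Theta^+ .$$

Then $\eta_k\to0$. Apply (T2) to $\langle z_k^*,f\rangle=\langle\tilde z_k^*,f\rangle-\eta_k\langle e^*,f\rangle$. We obtain $\tilde x_k\to\bar x$ and $\tilde x_k^*\in\widehat\partial\langle\tilde z_k^*,f\rangle(\tilde x_k)$ with $\|\tilde x_k^*-x_k^*\|\to0$.

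As $\tilde z_k^*\in\Theta^+$, the pair $(\tilde x_k^*,-\tilde z_k^*)$ is a regular normal to $\operatorname{epi}f$ at $(\tilde x_k,f(\tilde x_k))$. These pairs converge weak* to $(x^*,-z^*)$. ■

**Theorem 5.2 (Multipliers without compactness of the cone).** *Let $X$ and $Z$ be separable and reflexive, and suppose that every bounded linear surjection $X\to Z$ is injective. Let $\Theta$ be a ray, let $f$ be Lipschitz invertible at a local minimizer $\bar x$ of (CP), and let $\Omega$ be SNC at $\bar x$. Then a multiplier exists.*

*Proof.* The separate assumptions hold by (T4). By Proposition 2.5 we may assume that there are sequences satisfying (2) with

$$z_k^*\xrightarrow{w^*}0,\qquad x_k^*\xrightarrow{w^*}x^*\in-N(\bar x;\Omega)\setminus\{0\}.$$

We construct a multiplier from these degenerate data.

**Step 1.** *Selection of derivatives.* Put $v_k:=f(x_k)$. For small $t>0$ the point $(h(v_k-te),z_k-te)$ lies in $\operatorname{epi}f$. By (2) there is $t\in(0,1/k)$ with

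$$t^{-1}\langle x_k^*,h(v_k)-h(v_k-te)\rangle>\langle z_k^*,e\rangle-1/k .$$

This inequality survives a small displacement of $v_k$. By (T5) we can choose the displacement so that $h$ is Gâteaux differentiable almost everywhere on the displaced segment. Integrating along it, we find points $w_k\to\bar z$ at which $h$ has derivatives $S_k$ satisfying

$$\liminf_k\,\langle x_k^*,S_ke\rangle\ge0. \tag{8}$$

We have $\|S_k\|\le\ell$. Since $Z$ is separable and $X$ is reflexive, we may assume that there is a bounded linear operator $S$ with $S_kv\to Sv$ weakly for all $v\in Z$.

**Step 2.** *Suppose that $\|S_kv-Sv\|\not\to0$ for some $v$.* Along a subsequence there are unit functionals $u_k^*\xrightarrow{w^*}u^*$ and a number $c>0$ with $\langle u_k^*,S_kv-Sv\rangle\ge c$. Then

$$\liminf_k\,\langle u_k^*-u^*,S_kv\rangle\ge c .$$

A further subsequence of $S_k^*(u_k^*-u^*)$ therefore converges weak* to some $z^*\ne0$. Replacing $u_k^*-u^*$ by its negative if necessary, we may assume that $\langle z^*,e\rangle\ge0$. Lemma 5.1 gives $0\in D_N^*\mathcal E_f(\bar x,\bar z)(z^*)$. Thus $z^*$ is a multiplier.

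**Step 3.** *Suppose that $S_kv\to Sv$ in norm for all $v$.* We show that $S$ is onto, adapting the linearization argument of Heinrich and Mankiewicz [7]. Put

$$h_k(v):=\frac{h(w_k+t_kv)-h(w_k)}{t_k},\qquad f_k(x):=\frac{f(h(w_k)+t_kx)-w_k}{t_k}.$$

Here $t_k\downarrow0$ is chosen so that $\|h_k(v)-S_kv\|\le1/k$ for the first $k$ vectors $v$ of a fixed dense sequence in $Z$. These mappings vanish at the origin and are $\ell$-Lipschitz on balls whose radii tend to infinity. Hence $h_k(v)\to Sv$ for all $v$.

By a diagonal argument we may also assume that $f_k(x)$ converges weakly for every $x\in X$. The limit $P\colon X\to Z$ is $\ell$-Lipschitz, and $P(0)=0$. Since $f_k(h_k(v))=v$ for large $k$, we get $P(Sv)=v$.

Thus $S$ is an isomorphic embedding, and $S\circ P$ is a Lipschitz retraction of $X$ onto $S(Z)$. By (T6) there is a bounded linear projection $\Pi$ onto $S(Z)$. The surjection $S^{-1}\Pi\colon X\to Z$ is injective by hypothesis. Hence $\Pi=I$, and $S$ is onto.

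It follows that $z^*:=S^*x^*\ne0$. The pointwise norm convergence of $S_k$ gives $S_k^*x_k^*\xrightarrow{w^*}z^*$, and (8) gives $\langle z^*,e\rangle\ge0$. By Lemma 5.1, $x^*\in D_N^*\mathcal E_f(\bar x,\bar z)(z^*)$. Since $-x^*\in N(\bar x;\Omega)$, the functional $z^*$ is a multiplier. ■

We can now state the classification.

**Theorem 5.3 (Exact range of the rule for Lipschitz submersions).** *Let $X$ and $Z$ be separable reflexive spaces, with $Z$ isomorphic to a quotient of $X$, and let $\Theta\subset Z$ be an ordering cone. The following are equivalent.*

(a) *A multiplier exists whenever $\bar x$ is a local minimizer of (CP), the cost $f\colon X\to Z$ is a Lipschitz submersion at $\bar x$, and $\Omega$ is SNC at $\bar x$.*

(b) *Either $\Theta$ is SNC, or $\Theta$ is a ray and every bounded linear surjection $X\to Z$ is injective.*

*Proof.* If $\Theta$ is SNC, apply Proposition 2.5. Under the second alternative in (b), every Lipschitz submersion is Lipschitz invertible, and Theorem 5.2 applies.

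If (b) fails, then $\Theta$ is not SNC, and there is a surjection $A$ such that $\Theta$ is not a ray or $\ker A\ne\{0\}$. Theorem 4.1 then contradicts (a). ■

**Corollary 5.4 (Dependence on the space).** *Let $X=Z$ be infinite-dimensional, separable and reflexive, and let $\Theta$ be a ray. Then statement (a) of Theorem 5.3 holds if and only if $Z$ is Hopfian. It fails in $\ell^p$ and $L^p[0,1]$ for $1<p<\infty$, and it holds in the Gowers–Maurey space.*

*Proof.* The annihilator of a ray contains a weakly null sequence of unit vectors, so the ray is not SNC. The equivalence now follows from Theorem 5.3. The spaces $\ell^p$ and $L^p[0,1]$ are isomorphic to their squares, so they are not Hopfian.

The Gowers–Maurey space is separable and reflexive, and every operator on it is a scalar multiple of the identity plus a strictly singular operator [5, 6]. So, for any operator $T$, the operator $T-\mu I$ is Fredholm of index zero for all small $\mu\ne0$. If $T$ is onto, then it is semi-Fredholm of index $\dim\ker T$. Stability of the index gives $\ker T=\{0\}$. ■

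**Remark 5.5 (Scope of the exceptional case).** Let $Z$ be the Gowers–Maurey space. By Theorem 5.3, the rule fails if the ray is replaced by a two-dimensional cone. It also fails if the ray is kept and one scalar variable is added, so that $X=Z\times\mathbb R$.

We have not determined whether Theorem 5.2 extends beyond separable reflexive spaces, or to all single-valued Lipschitz costs satisfying the separate assumptions.

## 6. Set-valued costs

For set-valued costs there is no exceptional case, and one decision variable suffices for a counterexample. The spaces are again arbitrary Asplund spaces. We need a monotone function that can be increased at a uniform rate from every point, but is flat at the origin in each fixed direction.

**Lemma 6.1 (A monotone function flat at the origin).** *Let $\Theta$ not be SNC, and put $\Theta_0:=\Theta\cap(-\Theta)$. There is a Lipschitz function $g\colon Z\to\mathbb R$ such that:*

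(i) *$g(z+\theta)\ge g(z)$ for $\theta\in\Theta$, $g=0$ on $\Theta_0$, and $g<0$ on $(-\Theta)\setminus\Theta_0$;*

(ii) *$\big(g(z+tv)-g(z)\big)/t\to0$ as $z\to0$ and $t\downarrow0$, for every $v\in Z$;*

(iii) *if $\alpha>g(z)$, then some $z'$ satisfies $g(z')\ge\alpha$ and $\|z'-z\|\le25(\alpha-g(z))$.*

*Proof.* Take $y^*$ and $y$ from Lemma 3.1 with $K=\Theta$ and $H=Z$. Put

$$p(z):=\operatorname{dist}(z;-\Theta),\qquad q(z):=\operatorname{dist}(z;\Theta),\qquad r:=p+q .$$

Both $p$ and $q$ are 1-Lipschitz. Along directions in $\Theta$, the function $p$ is nondecreasing and $q$ is nonincreasing. We have $-q(z)\le\langle y^*(s),z\rangle\le p(z)$. Since $y^*$ is affine between consecutive integers, this gives

$$|\langle y^*(s)-y^*(s'),z\rangle|\le r(z)|s-s'|. \tag{9}$$

For $\rho>0$ put

$$m(\rho):=100+\max\{0,\log(1/\rho)\},\qquad\sigma:=\log(m/100),\qquad\mu:=2/m .$$

Then $\mu\le1/50$ and $\rho(|\sigma'|+|\mu'|)\le\mu$ for $\rho\neq1$. Also $\sigma\to\infty$ and $\mu\to0$ as $\rho\downarrow0$. Define $g:=0$ on $\Theta_0=\{r=0\}$, and elsewhere put

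$$g(z):=\big\langle y^*(\sigma(r(z))),z\big\rangle+\mu(r(z))\big(p(z)-q(z)\big).$$

Since $|g|\le2r$, the function $g$ is continuous. It is negative on $(-\Theta)\setminus\Theta_0$, where $p=0<q$.

Fix $z$ with $\rho:=r(z)>0$, and let $\Delta p,\Delta q$ be the increments from $z$ to $z+tv$. By (9) and $|p-q|\le r$, as $t\downarrow0$,

$$g(z+tv)-g(z)=t\langle y^*(\sigma(\rho)),v\rangle+\mu(\rho)(\Delta p-\Delta q)+R+o(t),$$

where $|R|\le\mu(\rho)|\Delta p+\Delta q|$. So the right Dini derivatives of $g$ at $z$ in the direction $v$ lie within $2\mu(\rho)\|v\|$ of $\langle y^*(\sigma(\rho)),v\rangle$. They are nonnegative for $v\in\Theta$, since then $\Delta p\ge0\ge\Delta q$.

A line either lies in $\Theta_0$ or meets it in at most one point. The mean value inequality along lines now shows that $g$ is Lipschitz and satisfies (i) and (ii).

For (iii), we first show that every $z$ admits arbitrarily small $w\neq0$ with

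$$g(z+w)-g(z)>\|w\|/24. \tag{10}$$

If $\rho=r(z)>0$, take a small positive multiple of $y(\sigma(\rho))$. This vector has norm at most $12$, and the Dini derivatives in its direction are at least $1-24/50>1/2$.

If $z\in\Theta_0$, then $g(z+w)-g(z)=g(w)$. For small $\rho>0$ take $w=\lambda y(\sigma(\rho))$, with $\lambda>0$ chosen so that $r(w)=\rho$. Since $1\le r(y(s))\le24$, we have $\lambda\le\rho\le24\lambda$. Hence $g(w)\ge\lambda-\rho/50>\lambda/2\ge\|w\|/24$. This proves (10).

Apply Ekeland's principle to $\varphi:=\max\{\alpha-g,0\}$. It gives a point $z'$ with $\|z'-z\|\le25\varphi(z)$ that minimizes $\varphi+\|\cdot-z'\|/25$. By (10), $\varphi(z')=0$. ■

**Theorem 6.2 (Exact range of the separate assumptions for set-valued costs).** *Let $X\ne\{0\}$ and $Z$ be Asplund spaces, and let $\Theta\subset Z$ be an ordering cone. The following are equivalent.*

(a) *$\Theta$ is SNC.*

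(b) *For all $F\colon X\rightrightarrows Z$ and closed $\Omega\subset X$, a multiplier exists at every local minimizer where the separate assumptions hold.*

(c) *A multiplier exists at every global minimizer whenever $\Omega$ is a closed half-space, $\operatorname{epi}F$ is closed, and both $\mathcal E_F$ and $(\mathcal E_F)^{-1}$ have nonempty values and are Lipschitz in the Hausdorff distance.*

*Proof.* Proposition 2.5 gives (a)$\Rightarrow$(b), and (T4) gives (b)$\Rightarrow$(c).

Suppose that $\Theta$ is not SNC. Take $g$ from Lemma 6.1, choose $b\in X$ and $b^*\in X^*$ with $\langle b^*,b\rangle=1$, and put

$$F(x):=\{z\mid g(z)\ge\langle b^*,x\rangle\}\setminus\big(\Theta_0\setminus\{0\}\big),\qquad\Omega:=\{x\mid\langle b^*,x\rangle\ge0\}.$$

By Lemma 6.1(i), the pair $(0,0)$ is a global minimizer, and

$$\operatorname{epi}F=\{(x,z)\mid g(z)\ge\langle b^*,x\rangle\}.$$

The removed points reappear in the epigraph because $0\in F(x)$ whenever $\langle b^*,x\rangle\le0$. The mapping $\mathcal E_F$ has nonempty values and is Lipschitz by Lemma 6.1(iii). The same holds for its inverse because $g$ is Lipschitz.

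Fix $v\in Z$. Given $(x_k,z_k)\to(0,0)$ in $\operatorname{epi}F$ and $t_k\downarrow0$, put

$$u_k:=\frac{g(z_k+t_kv)-g(z_k)}{t_k}\,b .$$

Then $(x_k,z_k)+t_k(u_k,v)\in\operatorname{epi}F$, and $u_k\to0$ by Lemma 6.1(ii). So $(0,v)$ is a Clarke tangent to $\operatorname{epi}F$ at the origin for every $v\in Z$. By (T3), every limiting normal $(x^*,-z^*)$ there has $z^*=0$. Thus (c) fails. ■
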